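\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\signSGD}{\textsc{signSGD}}
\newcommand{\medianSGD}{\textsc{medianSGD}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\tm}{tm}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Distributed Training with Heterogeneous Noise:\\
How Far Can the Median Be Pushed from the Mean?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Median-based algorithms such as \medianSGD{} and \signSGD{} with majority vote are biased on heterogeneous data. The bias is known to vanish when all workers add large symmetric noise drawn from one common distribution, which suggests that sub-sampling noise may do the same job. However, workers with different data or batch sizes have different noise levels. We ask how far symmetric noise can then push the median \emph{away} from the mean.

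We determine the exact range of the expected median, and of every expected trimmed mean, of $M$ independent symmetric random variables with given centers. For the median, the endpoints are averages of the sorted centers, weighted by Banach's matchbox distribution. Without noise, the median-mean gap is at most one standard deviation of the centers. With noise, the sharp factor is asymptotic to $(M/\pi)^{1/4}$. We deduce the exact worst-case error floor of \medianSGD{} under symmetric noise. For strongly convex losses with a common minimizer, we also find a sharp threshold on the condition number, equal to $1+(2+o(1))(\pi/M)^{1/4}$. Below it \medianSGD{} converges, and above it Gaussian sampling noise can drive the iterates to infinity.
\end{abstract}

\section{Introduction}
In distributed training, a server and $M$ workers jointly solve
\begin{align}
\min_{x\in\R^d} f(x)\triangleq\frac1M\sum_{i=1}^M f_i(x),
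\end{align}
where $f_i$ is the loss on the data of worker $i$. At iteration $t$, that worker computes a noisy version $g_{t,i}$ of $\nabla f_i(x_t)$. Two well-known alternatives to averaging these vectors are \medianSGD{} \citep{yin}, which protects against faulty workers, and \signSGD{} with majority vote \citep{bern18,bern19}, which sends one bit per coordinate. With all operations applied coordinate-wise, their updates are
\begin{align}
\text{\medianSGD{}:}\quad &x_{t+1}=x_t-\delta_t\med(\{g_{t,i}\}_{i=1}^M),\\
\text{\signSGD{}:}\quad &x_{t+1}=x_t-\delta_t\sign\Big(\sum_{i=1}^M\sign(g_{t,i})\Big).
\end{align}

\citet{chen} observed that the majority vote is the sign of the median, so that on heterogeneous data both methods suffer from the gap between the median and the mean of the local gradients. They also showed that noise closes this gap. If numbers $u_1,\dots,u_M$ receive iid smooth, symmetric and unimodal noise of standard deviation $b$, their expected median is within $O(1/b)$ of their mean. Since mini-batch noise is roughly symmetric and unimodal, they suggested, as a heuristic, that sub-sampling supplies such noise automatically.

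Mini-batch noise, however, is not identically distributed across workers. Its size depends on the local data and on the batch size, and a worker who computes full gradients has none. Workers with little noise tend to land near the middle of the sorted list, so they are chosen as the median more often than the others. Scaling up all the noise does not remove this preference.

Consider the example of \citet{chen}, in which $f_i(x)=(x-a_i)^2/2$ and $a=(1,2,10)$. The minimizer is $13/3$. Without noise both algorithms settle at $2$, and large iid Gaussian noise moves the zero of their expected update to $13/3$. Our results show that Gaussian noise with unequal variances can put this zero anywhere in $(1.5,\,6)$ for \medianSGD{}, and that no independent symmetric noise can put it outside $[1.5,\,6]$. For \signSGD{} it can be anywhere in $(1,\,10)$. Thus noise can widen the gap, and it affects the two algorithms differently.

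\medskip
\noindent{\bf Our contribution.} We study two questions: 1) where can independent symmetric noise move the expected median? and 2) how much can such noise harm the optimization? Our answers are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{The exact range of the expected median.} For every $M$ and every vector of centers, we give the best possible bounds, with no condition on the size or the shape of the symmetric noise. The result covers all trimmed means (Theorems \ref{thm:range} and \ref{thm:tight}).
\item \textbf{The objectives that large noise selects.} Under large Gaussian noise, \medianSGD{} follows a weighted loss $\sum_iw_if_i$. The possible weights fill an explicit polytope, in which no worker gets more than about $\sqrt{2/(\pi M)}$. For \signSGD{} they fill the whole simplex (Theorem \ref{thm:tight} and Proposition \ref{prop:vote}).
\item \textbf{The effect of the noise ratio.} Identical log-concave noise never increases the worst-case gap. If the noise levels are within a factor $R$, the worst-case gap has order $\min(R,\sqrt M)^{1/2}$ (Theorem \ref{thm:ratio}).
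\item \textbf{Sharp guarantees for \medianSGD{}.} We find the exact worst-case error floor, and the condition number above which noise can cause divergence even though all workers share a minimizer (Theorems \ref{thm:floor} and \ref{thm:threshold}).
\end{itemize}

\subsection{Related work}

\paragraph{Noise as a cure for the median-mean gap.} The closest work is \citet{chen}. Their theorems assume a common noise distribution, and our results do not contradict them. \citet{jin} developed the idea into stochastic sign compressors, and \citet{jiang} showed that a majority vote of unbiased stochastic signs can still have an error floor.

\paragraph{Error floors of robust aggregation.} \citet{karim} showed that skewed noise defeats the median even on homogeneous data. \citet{allouah} and \citet{ruan} analyze general robust aggregators on heterogeneous data. Without momentum, the floor in \citet[Corollary 3.2]{ruan} is proportional to the heterogeneity plus the noise variance, and the matching lower bounds use specially constructed aggregators. That analysis allows skewed noise and Byzantine workers, which ours does not, but its floor grows without bound with the noise. Our floor does not depend on the noise level, and its constant is exact for the median itself.

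\paragraph{Order statistics of non-identical variables.} The median of a list is within one standard deviation of its mean \citep{hs}. The extension to expected order statistics by \citet{ag} involves the variances of the variables as well as their centers. For variables with a \emph{common} center and unequal scales, \citet{devroye} and \citet{louati} bound the fluctuations of the median. The former also condition on the noise magnitudes, and point out the special role of the $\sqrt M$ smallest variances. In that setting the median has no bias. To our knowledge, its range for unequal centers has not been determined before.

\paragraph{Perturbed maximizers.} The convex duality argument in Theorem \ref{thm:tight}(b) is borrowed from work on random utility and perturbed optimizers \citep{hofbauer,berthet}. What we add there is that the weights of the median have this form, and the identification of the polytope.

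\section{The median under symmetric noise}\label{sec:range}
Both algorithms act on each coordinate separately, so we begin with a scalar problem. We are given centers $u\in\R^M$ and observe $u+\xi$, where $\xi_1,\dots,\xi_M$ are independent and each $\xi_i$ has the same law as $-\xi_i$. All proofs are in Appendices \ref{app:weights}--\ref{app:threshold}.

\medskip
\noindent\textbf{Notations}: Throughout, $M=2n+1\ge3$ and $[M]=\{1,\dots,M\}$. The sorted entries of $u$ are $u_{[1]}\ge\dots\ge u_{[M]}$, their mean is $\bar u$, and $s(u)^2=\frac1M\sum_i(u_i-\bar u)^2$. The norm $\|\cdot\|$ is Euclidean, and $\circ$ is the entrywise product. For $0\le r\le n$, the trimmed mean is
\[
\tm_r(u)=\frac1{M-2r}\sum_{k=r+1}^{M-r}u_{[k]}.
\]
Thus $\tm_0$ is the mean and $\tm_n$ is the median.

\subsection{Range of the expected median}
The answer is expressed through the weights
\begin{align}\label{eq:q}
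q^r_k\triangleq\frac{P\big[r\le \mathrm{Bin}(M-k,\tfrac12)\le M-r-1\big]}{M-2r},\qquad k\in[M],
\end{align}
and the constants $\Gamma_{M,r}\triangleq\sqrt M\,\|q^r\|$. For the median we write $q=q^n$ and $\Gamma_M=\Gamma_{M,n}$, so that
\[
q_k=\binom{M-k}{n}2^{-(M-k)} .
\]
Up to a shift of the index, this is the distribution in Banach's matchbox problem \citep[Section VI.8]{feller}. For example, $q=(\frac12,\frac12,0)$ when $M=3$, and $q=(\frac38,\frac38,\frac14,0,0)$ when $M=5$.

\begin{prop}\label{prop:weights}
(a) $q^r$ is a nonincreasing probability vector, and $\Gamma_{M,r}^2\le M/(M-2r)$.

(b) Attach independent uniform signs to $0<a_1<\dots<a_M$. The $k$th number survives the trimming in $\tm_r$ with probability $(M-2r)q_k^r$. In particular, it is the median with probability $q_k$.

(c) We have $q_1=q_2$, and $q_k\ge1/(3\sqrt M)$ for $k\le\sqrt M+1$. As $M\to\infty$,
\[
q_1\sim\sqrt{2/(\pi M)},\qquad \Gamma_M\sim(M/\pi)^{1/4}.
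\]
\end{prop}

Part (b) suggests that very large noise with widely separated levels gives weight $q_k$ to the $k$th quietest worker. Our main theorem says that no symmetric noise, of any size, can move the median further than this.

\begin{theorem}\label{thm:range}
Let $\xi_1,\dots,\xi_M$ be independent and symmetric about $0$, and suppose $\tm_r(u+\xi)$ is integrable. Then
\begin{align}\label{eq:range}
\sum_{k=1}^Mq^r_k\,u_{[M+1-k]}\;\le\;\E[\tm_r(u+\xi)]\;\le\;\sum_{k=1}^Mq^r_k\,u_{[k]},
\end{align}
and consequently
\begin{align}\label{eq:gap}
\big|\E[\tm_r(u+\xi)]-\bar u\big|\le\sqrt{\Gamma_{M,r}^2-1}\;s(u).
\end{align}
\end{theorem}

One cannot prove \eqref{eq:range} by bounding the probability that a given worker is the median, since with small noise this probability can be $1$. Instead we fix the magnitudes $|\xi_i|$ and rank the workers by $u_i-|\xi_i|$. We then show that the median is stochastically dominated by the value of a random worker whose rank is drawn from $q$.

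\subsection{Tightness of the bound}
Gaussian noise already fills the whole range. Let $Z\sim N(0,I_M)$, and let $b\in(0,\infty)^M$ be the vector of noise levels. Let $\mathrm{rank}(i)$ be the position of $b_i|Z_i|$ when these magnitudes are sorted in increasing order. Define
\begin{align}
w_i(b)\triangleq\E\big[q^r_{\mathrm{rank}(i)}\big],\qquad
\mathcal P\triangleq\text{the convex hull of all permutations of }q^r .
\end{align}
Note that $w(\lambda b)=w(b)$ for every $\lambda>0$.

\begin{theorem}\label{thm:tight}
Let $1\le r\le n$.

(a) For all $u$ and $b$,
\begin{align}\label{eq:linear}
\big|\E[\tm_r(u+b\circ Z)]-\langle w(b),u\rangle\big|\le\frac{\|u\|^2}{2\min_ib_i}.
\end{align}

(b) The map $b\mapsto w(b)$ is a bijection from the positive vectors, taken up to a common factor, onto the relative interior of $\mathcal P$.

(c) For every $u$, each value strictly between the bounds in \eqref{eq:range} is attained by Gaussian noise. The constant in \eqref{eq:gap} cannot be improved.
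\end{theorem}

Suppose worker $i$ has noise level $\lambda b_i$ in every coordinate. By part (a), the expected median of the gradients tends to $\nabla\sum_iw_i(b)f_i$ as $\lambda\to\infty$. By part (b), these weights are uniform only when all the $b_i$ are equal. In the extreme case, the $2\sqrt M$ quietest workers carry about $95\%$ of the weight for large $M$ (see Appendix \ref{app:weights}).

The majority vote selects different weights. Its expectation vanishes when the distribution of the sample median has median zero, rather than mean zero.

\begin{prop}\label{prop:vote}
Fix $b$. As $\lambda\to\infty$, uniformly over bounded sets of $u$,
\begin{align}\label{eq:vote}
\E\Big[\sign\Big(\sum_i\sign(u_i+\lambda b_iZ_i)\Big)\Big]=\frac{q_1}{\lambda}\sqrt{\frac2\pi}\sum_i\frac{u_i}{b_i}+O(\lambda^{-3}).
\end{align}
The unique $t$ for which the expected vote on the centers $u_i-t$ vanishes lies in $[u_{[M]},u_{[1]}]$, and it tends to $\sum_ib_i^{-1}u_i\big/\sum_ib_i^{-1}$.
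\end{prop}

Inverse-noise weighting also appears in continuous-time models of sign methods \citep{compagnoni}; we record it here for comparison. It lets one quiet worker take over \signSGD{}. For $u=(1,0,\dots,0)$ the resulting gap approaches $\sqrt{M-1}\,s(u)$, while that of \medianSGD{} is always $O(M^{1/4})\,s(u)$.

\section{The gap under comparable noise levels}\label{sec:ratio}
The factor $M^{1/4}$ arises from very unequal noise. We now determine how the worst case grows with the ratio between the noise levels. We work with log-concave densities, which include the Gaussian, Laplace and uniform ones.

\begin{theorem}\label{thm:ratio}
Let the $\xi_i$ be independent with symmetric log-concave densities $h_i$, and write $F(u)=\E[\med(u+\xi)]$.

(a) If $h_1=\dots=h_M$, then
\begin{align}\label{eq:half}
\frac1{n+1}\sum_{k=n+1}^{M}u_{[k]}\le F(u)\le\frac1{n+1}\sum_{k=1}^{n+1}u_{[k]},
\end{align}
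and hence $|F(u)-\bar u|\le\sqrt{n/(n+1)}\,s(u)$.

(b) If $h_i(0)\le R\,h_j(0)$ for all $i,j$, then $|F(u)-\bar u|\le4\sqrt{R/3}\;s(u)$.

(c) There is an absolute constant $c>0$ such that, for all $M$ and $R\ge1$, some non-constant $u$ and some Gaussian noises with levels within a factor $R$ satisfy
\[
|F(u)-\bar u|\ge c\min(R,\sqrt M)^{1/2}s(u).
\]
\end{theorem}

The bounds \eqref{eq:half} hold trivially without noise, where the constant $\sqrt{n/(n+1)}$ is attained by $n+1$ ones and $n$ zeros. So identical noise leaves the worst case unchanged. The example in (c) uses only two noise levels, with about $M/R$ quiet workers. Table \ref{tab} collects the results for the median.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Independent symmetric noise & Supremum of $|\E[\med(u+\xi)]-\bar u|/s(u)$\\
\midrule
none, or identical and log-concave & $\sqrt{n/(n+1)}$\\
log-concave, levels within a factor $R$ & $\Theta\big(\min(R,\sqrt M)^{1/2}\big)$\\
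Gaussian with any levels, or arbitrary & $\sqrt{\Gamma_M^2-1}\sim(M/\pi)^{1/4}$\\
\bottomrule
\end{tabular}
\caption{The worst-case gap between the expected median and the mean.}\label{tab}
\end{table}

\section{Convergence and divergence of \medianSGD{}}\label{sec:sgd}
We now return to optimization. Let $V(x)\triangleq\E[\med(\{g_{t,i}\})\mid x_t=x]$. We use the following assumptions.

\smallskip
\noindent\textbf{A1:} Given the past, $g_{t,1},\dots,g_{t,M}$ are independent, their laws depend only on $x_t$, and every coordinate of $g_{t,i}-\nabla f_i(x_t)$ is symmetric about $0$.

\smallskip
\noindent\textbf{A2:} $\E[\|\med(\{g_{t,i}\})-V(x_t)\|^2\mid x_t]\le\sigma^2$.

\smallskip
\noindent\textbf{A3:} $\nabla f$ is $L$-Lipschitz, and $D_f\triangleq f(x_1)-\inf f$ is finite.

\smallskip
\noindent\textbf{A4:} $\frac1M\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2$ for all $x$.

\smallskip
Under A1 the noise may vary with the worker, the coordinate and the point, and the coordinates of one worker may be dependent.

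\begin{theorem}\label{thm:floor}
(a) Under A1--A4, \medianSGD{} with a constant step size $\delta\le1/L$ satisfies
\begin{align}\label{eq:floor}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le\frac{2D_f}{\delta T}+L\delta\sigma^2+(\Gamma_M^2-1)G^2 .
\end{align}
If the hypothesis of Theorem \ref{thm:ratio}(a) or (b) holds in every coordinate at every point, then $\Gamma_M^2-1$ can be replaced by $n/(n+1)$ or $16R/3$, respectively.

(b) For all $G,\epsilon>0$, there are one-dimensional quadratic losses and Gaussian noises that satisfy A1--A4 with $L=1$, such that for every $\delta\in(0,1]$,
\[
\liminf_{t\to\infty}\E|f'(x_t)|^2\ge(\Gamma_M^2-1)G^2-\epsilon .
\]
\end{theorem}

With $\delta$ of order $1/\sqrt T$, the first two terms of \eqref{eq:floor} are $O(1/\sqrt T)$. The remaining floor is about $\sqrt{M/\pi}\,G^2$, so the worst case deteriorates as workers are added.

One may hope that the gap is harmless when all workers share a minimizer, as in over-parameterized models, because it vanishes at that point. However, the gradient vanishes there too, and the gap can be the larger of the two. Define
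\begin{align}
\kappa_M\triangleq\frac{\Gamma_M+1}{\Gamma_M-1}=1+(2+o(1))\Big(\frac\pi M\Big)^{1/4}.
\end{align}
We replace A2--A4 by the following assumption.

\smallskip
\noindent\textbf{A5:} The $f_i$ are $\mu$-strongly convex, have $L$-Lipschitz gradients, and share a minimizer $x^*$. For some $\sigma$, $\E[\|g_{t,i}-\nabla f_i(x_t)\|^2\mid x_t]\le\sigma^2(1+\|x_t-x^*\|^2)$.

\begin{theorem}\label{thm:threshold}
Consider \medianSGD{} with deterministic step sizes $\delta_t>0$ such that $\sum_t\delta_t=\infty$ and $\sum_t\delta_t^2<\infty$.

(a) If A1 and A5 hold with $L/\mu<\kappa_M$, then $x_t\to x^*$ almost surely. If the gradients are exact, or the hypothesis of Theorem \ref{thm:ratio}(a) holds in every coordinate at every point, then $L/\mu\le3+2\sqrt2$ also suffices.

(b) For every $\kappa>\kappa_M$, there are quadratic losses on $\R^M$ and Gaussian stochastic gradients satisfying A1 and A5 with $L/\mu=\kappa$, a point $x_1$, and a constant $C$ independent of the step sizes, such that
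\[
P\big[\|x_t\|\to\infty\big]\ge1-C\sum_t\delta_t^2 .
\]
Each stochastic gradient is the gradient of a sampled quadratic loss that is stationary at $x^*$.
\end{theorem}

Fix any $\kappa\in(1,3+2\sqrt2]$ and let $M$ be large. Then there is a problem with condition number $\kappa$ on which the median converges with full gradients but diverges with sampled ones. Scaling down the step sizes drives the probability of divergence to $1$. The reason is that different workers can be the quiet ones in different coordinates. Each coordinate then descends its own weighted loss, and together they can move uphill for every worker.

\medskip
\noindent\textbf{Remark on the divergent example:} To reach the exact threshold we use large and widely separated noise levels. The sampled losses are therefore not convex, although their expectations are, and $C$ is large. We do not treat the boundary case $\kappa=\kappa_M$.

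\medskip
\noindent\textbf{Remark on remedies:} The server can remove the growth in $M$ by averaging a fixed fraction of the central values, because $\Gamma_{M,r}^2-1\le2r/(M-2r)$. The proofs of \eqref{eq:floor} and of the first claim of Theorem \ref{thm:threshold}(a) apply to $\tm_r$ with $\Gamma_{M,r}$ in place of $\Gamma_M$. The workers can also remove it. If their sampling noises are Gaussian with standard deviations at most $b$, then injecting further $N(0,b^2)$ noise gives $R\le\sqrt2$.

\section{Conclusion and discussion}
We found the exact range of the expected median under independent symmetric noise, and derived from it a sharp error floor and a sharp stability threshold for \medianSGD{}. Large Gaussian noise turns the median into a weighted mean, and equality of the noise levels is what makes the weights uniform. Sub-sampling alone is therefore not a safe substitute for the injected noise of \citet{chen}. Our results are worst-case statements, and they leave some questions open.

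\medskip
\noindent{\bf What if every sampled loss is convex?} Convexity limits the size of the noise near a point that minimizes every sample. The threshold for this smaller class may be higher than $\kappa_M$.

\medskip
\noindent{\bf How much momentum is needed?} Local momentum with a parameter tending to one suppresses the noise and restores a floor of order $G^2$ \citep{allouah,ruan}. It would be useful to know the exact floor for a given momentum parameter and noise level.

\medskip
\noindent{\bf How unequal is the noise in practice?} Theorem \ref{thm:ratio} depends on the per-coordinate ratio $R$, which we have not measured on real models. It could be large for features that only some workers observe.

\begin{thebibliography}{99}\small

\bibitem[Allouah et~al.(2023)]{allouah}
Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.

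\bibitem[Arnold and Groeneveld(1979)]{ag}
B.~C. Arnold and R.~A. Groeneveld. Bounds on expectations of linear systematic statistics based on dependent samples. \emph{Annals of Statistics}, 7, 1979.

\bibitem[Bernstein et~al.(2018)]{bern18}
J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar. signSGD: Compressed optimisation for non-convex problems. \emph{ICML}, 2018.

\bibitem[Bernstein et~al.(2019)]{bern19}
J.~Bernstein, J.~Zhao, K.~Azizzadenesheli, and A.~Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. \emph{ICLR}, 2019.

\bibitem[Berthet et~al.(2020)]{berthet}
Q.~Berthet, M.~Blondel, O.~Teboul, M.~Cuturi, J.-P. Vert, and F.~Bach. Learning with differentiable perturbed optimizers. \emph{NeurIPS}, 2020.

\bibitem[Chen et~al.(2019)]{chen}
X.~Chen, T.~Chen, H.~Sun, Z.~S. Wu, and M.~Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. arXiv:1906.01736, 2019.

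\bibitem[Compagnoni et~al.(2025)]{compagnoni}
E.~Monzio Compagnoni, R.~Islamov, F.~N. Proske, and A.~Lucchi. Unbiased and sign compression in distributed learning: Comparing noise resilience via SDEs. \emph{AISTATS}, 2025.

\bibitem[Devroye et~al.(2020)]{devroye}
L.~Devroye, S.~Lattanzi, G.~Lugosi, and N.~Zhivotovskiy. On mean estimation for heteroscedastic random variables. arXiv:2010.11537, 2020.

\bibitem[Feller(1968)]{feller}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume~I, 3rd edition. Wiley, 1968.

\bibitem[Hofbauer and Sandholm(2002)]{hofbauer}
J.~Hofbauer and W.~H. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica}, 70, 2002.

\bibitem[Hotelling and Solomons(1932)]{hs}
H.~Hotelling and L.~M. Solomons. The limits of a measure of skewness. \emph{Annals of Mathematical Statistics}, 3, 1932.

\bibitem[Jiang et~al.(2026)]{jiang}
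W.~Jiang, Z.~Li, and L.~Zhang. Revisiting distributed sign-based variance reduction. arXiv:2609.18656, 2026.

\bibitem[Jin et~al.(2020)]{jin}
R.~Jin, Y.~Huang, X.~He, H.~Dai, and T.~Wu. Stochastic-Sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940, 2020.

\bibitem[Karimireddy et~al.(2021)]{karim}
S.~P. Karimireddy, L.~He, and M.~Jaggi. Learning from history for Byzantine robust optimization. \emph{ICML}, 2021.

\bibitem[Louati(2025)]{louati}
S.~Louati. Performance of the empirical median for location estimation in heteroscedastic settings. arXiv:2501.16956, 2025.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Robbins and Siegmund(1971)]{rs}
H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.

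\bibitem[Ruan et~al.(2026)]{ruan}
B.~Ruan, X.~Wang, and Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

\bibitem[Yin et~al.(2018)]{yin}
D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. \emph{ICML}, 2018.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:weights}}\label{app:weights}
Fix $r$ and put $m=M-2r$, which is odd. Let $S_k$ denote a sum of $k$ independent uniform signs, and define
\begin{align}\label{eq:Q}
\varphi(z)=\max(-1,\min(1,z/m)),\qquad Q(k)=\E[\varphi(k+S_{M-k})],\quad 0\le k\le M .
\end{align}
Call $g:\mathbb Z\to\R$ \emph{peaked} if it is even and $g(z+2)\le g(z)$ for all $z\ge0$. In that case $g(y)\ge g(z)$ whenever $|y|\le|z|$ and $y\equiv z\pmod 2$. We use the following case of the classical fact that convolution preserves symmetric unimodality.

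\begin{lemma}\label{lem:peak}
If $g$ is peaked, then so is $z\mapsto\E[g(z+S_k)]$.
\end{lemma}
\begin{proof}
It suffices to take $k=1$. Evenness is clear, and the required inequality reduces to $g(z+3)\le g(z-1)$ for $z\ge0$. This holds because $|z-1|\le z+3$.
\end{proof}

\paragraph{Proof for (a).} For odd $z$, the difference $\varphi(z)-\varphi(z-2)$ equals $2/m$ if $|z-1|<m$, and $0$ otherwise. Since $k+S_{M-k}$ is odd, conditioning on one sign gives
\begin{align}\label{eq:increment}
Q(k)-Q(k-1)=\tfrac12\E[\varphi(k+S_{M-k})-\varphi(k-2+S_{M-k})]=\tfrac1mP\big[|k-1+S_{M-k}|<m\big]=q_k^r .
\end{align}
The last step follows by writing $S_{M-k}=M-k-2\,\mathrm{Bin}(M-k,\frac12)$. As $Q(0)=0$ and $Q(M)=1$, the weights sum to $1$.

For $1\le k<M$, the function $g(z)=P[|z+S_{M-k-1}|<m]$ is peaked by Lemma \ref{lem:peak}. Hence
\[
mq_k^r=\tfrac12\big(g(k)+g(k-2)\big)\ge g(k)=mq_{k+1}^r.
\]
Finally, $\|q^r\|^2\le\max_kq^r_k\le1/m$.

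\paragraph{Proof for (b).} By symmetry we may take the sign of $a_k$ to be positive. The number of larger values is then $\mathrm{Bin}(M-k,\frac12)$, and $a_k$ survives exactly when this number lies in $[r,M-r-1]$.

\paragraph{Proof for (c).} We have $q_1=\binom{2n}n4^{-n}$, so standard estimates give $q_1\ge1/(2\sqrt n)\ge1/\sqrt{2M}$ and $q_1\sim\sqrt{2/(\pi M)}$. Taking ratios of consecutive weights,
\begin{align}\label{eq:product}
\frac{q_k}{q_1}=\prod_{j=1}^{k-1}\Big(1-\frac{j-1}{M-j}\Big),\qquad k\le n+2,
\end{align}
and $q_k=0$ for $k\ge n+2$. In particular $q_2=q_1$. If $(k-1)^2\le M$, the product is at least
\[
1-\frac{(k-1)(k-2)}{2(M-k+1)}\ge\frac12,
\]
so $q_k\ge1/(3\sqrt M)$.

By \eqref{eq:product}, $q_k/q_1\le e^{-(k-1)(k-2)/(2M)}$ for all $k$, and $q_{\lceil y\sqrt M\rceil}/q_1\to e^{-y^2/2}$ for fixed $y>0$. Dominated convergence gives
\[
\Gamma_M^2\sim\frac2\pi\sqrt M\int_0^\infty e^{-y^2}dy=\sqrt{M/\pi}.
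\]
It also gives $\sum_{k\le y\sqrt M}q_k\to P[|Z_1|\le y]$, which for $y=2$ is the figure quoted after Theorem \ref{thm:tight}. \hfill$\square$

\section{Proof of Theorem \ref{thm:range}}
We keep the notation \eqref{eq:Q}. The key step has a voting interpretation: a side with $A$ guaranteed votes does not gain when $B$ of the undecided voters follow one shared coin in place of independent coins.

\begin{lemma}\label{lem:bloc}
For integers $A,B\ge0$ with $A+B\le M$,
\[
\E[\varphi(A-B+S_{M-A-B})]\le2Q(A)-Q(A+B).
\]
\end{lemma}
\begin{proof}
Let $g_0(z)=\varphi(z+A)-\varphi(z-A)$. This is $1/m$ times the length of $[z-A,z+A]\cap[-m,m]$, so it is peaked. By Lemma \ref{lem:peak}, so is $g(z)=\E[g_0(z+S_{M-A-B})]$. Let $S'$ be a sum of $B$ further independent signs. Since $|S'|\le B$ and $S'\equiv B\pmod 2$, we have $g(B)\le\E[g(S')]$. As $\varphi$ is odd and the sums are symmetric,
\[
g(B)=Q(A+B)+\E[\varphi(A-B+S_{M-A-B})],\qquad \E[g(S')]=2Q(A).\qedhere
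\]
\end{proof}

The vector $\xi$ has the same law as $(\varepsilon_i|\xi_i|)_i$, where the $\varepsilon_i$ are independent uniform signs, independent of $\xi$. By conditioning on the magnitudes, it suffices to treat $X_i=u_i+\varepsilon_ia_i$ with fixed $a_i\ge0$. Relabel the workers so that
\[
u_1-a_1\ge u_2-a_2\ge\dots\ge u_M-a_M .
\]
Choose $K>\max_i(|u_i|+a_i)$. For $|y|\le K$ we have $y=\frac12\int_{-K}^K\sign(y-t)\,dt$. If $t$ is not an entry of $X$, counting the entries above $t$ shows that
\[
\frac1m\sum_{k=r+1}^{M-r}\sign(X_{[k]}-t)=\varphi\Big(\sum_i\sign(X_i-t)\Big).
\]
Therefore
\begin{align}\label{eq:layer}
\E[\tm_r(X)]=\frac12\int_{-K}^K\E\Big[\varphi\Big(\sum_i\sign(X_i-t)\Big)\Big]dt .
\end{align}

Fix $t$ different from all the numbers $u_i\pm a_i$. Let
\[
\mathcal A=\{i:u_i-a_i>t\},\qquad\mathcal B=\{i:u_i+a_i<t\},
\]
and let $A$ and $B$ be their sizes. Then $\sign(X_i-t)$ equals $1$ on $\mathcal A$, equals $-1$ on $\mathcal B$, and equals $\varepsilon_i$ elsewhere. By our labeling $\mathcal A=\{1,\dots,A\}$, so $\mathcal B\subseteq\{A+1,\dots,M\}$. Since $q^r$ is nonincreasing, \eqref{eq:increment} gives
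\[
\sum_{i\in\mathcal A}q_i^r=Q(A),\qquad\sum_{i\in\mathcal B}q_i^r\le Q(A+B)-Q(A).
\]
By Lemma \ref{lem:bloc}, the integrand in \eqref{eq:layer} thus satisfies
\[
\E[\varphi(A-B+S_{M-A-B})]\le\sum_{i\in\mathcal A}q_i^r-\sum_{i\in\mathcal B}q_i^r=\sum_iq_i^r\,\E[\sign(X_i-t)].
\]
The labeling does not depend on $t$. Integrating, and then using the rearrangement inequality, we get
\[
\E[\tm_r(X)]\le\sum_iq_i^r\,\E[X_i]=\sum_iq_i^ru_i\le\sum_kq_k^ru_{[k]} .
\]
The lower bound in \eqref{eq:range} follows by applying this to $-X$.

Finally, for any probability vector $p$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:cs}
|\langle p,u\rangle-\bar u|=\Big|\sum_i\Big(p_i-\frac1M\Big)(u_i-\bar u)\Big|\le\sqrt{M\|p\|^2-1}\;s(u).
\end{align}
Applying this to both endpoints in \eqref{eq:range} proves \eqref{eq:gap}. \hfill$\square$

\section{Proof of Theorem \ref{thm:tight}}
The function $\tm_r$ is Lipschitz. At a point $x$ with distinct entries, its gradient $p(x)$ is the uniform probability vector on the untrimmed indices. Suppose $\xi$ is integrable and has a density. By Fubini's theorem, along any piecewise linear path $u(\theta)$,
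\begin{align}\label{eq:path}
\E[\tm_r(u(\theta_1)+\xi)]-\E[\tm_r(u(\theta_0)+\xi)]=\int_{\theta_0}^{\theta_1}\big\langle\E[p(u(\theta)+\xi)],u'(\theta)\big\rangle\,d\theta .
\end{align}

\paragraph{Proof for (a).} Take $\xi=b\circ Z$ and $u(\theta)=\theta u$ on $[0,1]$. Symmetry gives $\E[\tm_r(\xi)]=0$, and Proposition \ref{prop:weights}(b) gives $\E[p(\xi)]=w(b)$. By Pinsker's inequality, the total variation distance between the laws of $\theta u+\xi$ and $\xi$ is at most $\theta\|u\|/(2\min_ib_i)$. Since $|\langle p(x),u\rangle|\le\|u\|$, the integrand in \eqref{eq:path} differs from $\langle w(b),u\rangle$ by at most $\theta\|u\|^2/\min_ib_i$. Integrating proves \eqref{eq:linear}.

\paragraph{Proof for (b).} Since $r\ge1$, we have $q^r_M=0$. So $q^r$ is not constant, and $\mathcal P$ has dimension $M-1$. Every ordering of the $b_i|Z_i|$ has positive probability. Hence $w(b)$ is a convex combination of all the vertices of $\mathcal P$ with positive coefficients, and it lies in the relative interior.

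Let $\psi(y)=\max_{v\in\mathcal P}\langle v,y\rangle=\sum_kq^r_ky_{[k]}$. When $y$ has distinct entries, the maximizer is unique and equals $\nabla\psi(y)$. The variables $Y_i=-\log|Z_i|$ are integrable and have positive densities on $\R$. So $\Phi(\theta)=\E[\psi(\theta+Y)]$ is differentiable on $\R^M$, and
\[
\nabla\Phi(\theta)=\E[\nabla\psi(\theta+Y)]=w(b)\qquad\text{for } b_i=e^{-\theta_i}.
\]

To prove surjectivity, let $w$ be in the relative interior of $\mathcal P$. There is $c>0$ with $\psi(\theta)-\langle w,\theta\rangle\ge c\|\theta\|$ on the hyperplane $\sum_i\theta_i=0$. Since $\Phi-\psi$ is bounded, $\Phi(\theta)-\langle w,\theta\rangle$ has a minimizer on that hyperplane. At the minimizer, the entries of $\nabla\Phi(\theta)-w$ are all equal. They also sum to zero, so they vanish.

To prove injectivity, suppose $\theta_i-\theta'_i\ne\theta_j-\theta'_j$ for some $i,j$. Put $y=\theta+Y$ and $y'=\theta'+Y$. Then
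\[
\langle\nabla\Phi(\theta)-\nabla\Phi(\theta'),\theta-\theta'\rangle=\E\langle\nabla\psi(y)-\nabla\psi(y'),y-y'\rangle .
\]
By uniqueness of the maximizers, the last inner product is nonnegative, and it is positive when $\nabla\psi(y)\ne\nabla\psi(y')$. Choose $k$ with $q_k^r>q_{k+1}^r$. With positive probability, entries $i$ and $j$ occupy positions $k$ and $k+1$ in both $y$ and $y'$, in opposite orders. Hence the expectation is positive, and $\nabla\Phi(\theta)\ne\nabla\Phi(\theta')$.

\paragraph{Proof for (c).} By (b), $w(b)$ can be made arbitrarily close to any vertex of $\mathcal P$. Applying (a) to $\lambda b$ with $\lambda$ large, we approach both endpoints in \eqref{eq:range}. The expectation is continuous in $b$, so it takes every value in between. For $u=q^r$, the upper endpoint gives equality in \eqref{eq:cs}. \hfill$\square$

\section{Proof of Proposition \ref{prop:vote}}
Majority is an odd function on $\{-1,1\}^M$, so its multilinear expansion contains only monomials of odd degree. The coefficient of each single vote is the probability that the other votes tie, which is $q_1$. The votes are independent, with means
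\[
\E[\sign(u_i+\lambda b_iZ_i)]=\sqrt{2/\pi}\,\frac{u_i}{\lambda b_i}+O(\lambda^{-3}).
\]
Substituting these into the expansion gives \eqref{eq:vote}.

The expected vote on the centers $u_i-t$ equals $2P[\med(u+\lambda b\circ Z)>t]-1$, which is continuous and strictly decreasing in $t$. By symmetry and monotonicity, it is nonnegative at $t=u_{[M]}$ and nonpositive at $t=u_{[1]}$. At its zero, \eqref{eq:vote} gives $\sum_i(u_i-t)/b_i=O(\lambda^{-2})$. \hfill$\square$

\section{Proof of Theorem \ref{thm:ratio}}
Since $F(-u)=-F(u)$, it suffices to bound $F$ from above in (a) and (b).

\subsection{Proof for (a)}
Let $X=v+\xi$, and suppose $v_i=\max_jv_j$. We first bound the probability that $X_i$ is the median, by a standard likelihood ratio argument. Let $P_k$ be the probability that $X_i$ is the $k$th largest entry. For $j\ne i$ and $y>y'$, log-concavity of the common density $h$ gives
\[
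h(y-v_i)\,h(y'-v_j)\ge h(y'-v_i)\,h(y-v_j).
\]
Consider the event that $X_j$ is the $k$th largest entry and $X_i$ is the $(k+1)$th. On this event, exchanging entries $i$ and $j$ does not decrease the joint density. Summing over $j$ gives $P_k\ge P_{k+1}$. Therefore $P_{n+1}\le1/(n+1)$.

Now apply \eqref{eq:path} to $u_i(\theta)=\min(u_i,\theta)$ for $\theta\in[u_{[M]},u_{[1]}]$. At the start, the expected median is $u_{[M]}$. At time $\theta$, exactly $N(\theta)=\#\{i:u_i>\theta\}$ centers are moving, and all of them are maximal. Hence
\[
F(u)\le u_{[M]}+\int_{u_{[M]}}^{u_{[1]}}\min\Big(1,\frac{N(\theta)}{n+1}\Big)d\theta=\frac1{n+1}\sum_{k=1}^{n+1}u_{[k]} .
\]
The bound on the gap follows from \eqref{eq:cs}.

\subsection{Proof for (b)}
We may assume $\bar u=0$ and $s=s(u)>0$. Put $\tau=\sqrt{3R}\,s$ and $v_i=\max(u_i-\tau,0)$, and let $\ell$ be the number of positive $v_i$. Cantelli's inequality and the bound $v_i\le u_i^2/(4\tau)$ give
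\begin{align}\label{eq:cantelli}
\ell\le\frac{Ms^2}{s^2+\tau^2}\le\frac M4,\qquad\sum_iv_i\le\frac{Ms^2}{4\tau}.
\end{align}
Monotonicity of the median gives $F(u)\le\tau+F(v)$.

Fix $\theta\in[0,1]$ and an index $i$ with $v_i>0$, and let $X=\theta v+\xi$. We claim that
\begin{align}\label{eq:influence}
P[X_i\text{ is the median}]\le4R/M .
\end{align}
Let $N(t)$ count the indices $k\ne i$ with $X_k>t$, and let $N_k(t)$ be the same count with $k$ omitted too. Put $\nu(t)=P[N(t)=n]$. The probability in \eqref{eq:influence} equals $\int h_i(t-\theta v_i)\nu(t)\,dt$, which is at most $h_i(0)\int\nu$.

Let $h_*=\min_kh_k(0)$. For $y,z\ge0$, log-concavity gives $h_k(0)h_k(z+y)\le h_k(z)h_k(y)$. Integrating over $y$, we obtain
\[
h_k(z)\ge2h_*P[\xi_k>z],\qquad z\ge0.
\]
Thus, for almost every $t>0$,
\begin{align*}
-\frac d{dt}P[N(t)\ge n]&=\sum_{k\ne i}h_k(t-\theta v_k)P[N_k(t)=n-1]\\
&\ge2h_*\sum_{k:\,v_k=0}P[X_k>t,\ N(t)=n]\ \ge\ 2h_*(n+1-\ell)\,\nu(t).
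\end{align*}
The last step uses that only $\ell-1$ indices other than $i$ have $v_k>0$. For almost every $t<0$, all the centers lie above $t$, and so
\begin{align*}
-\frac d{dt}P[N(t)\ge n+1]&=\sum_{k\ne i}h_k(t-\theta v_k)P[N_k(t)=n]\\
&\ge2h_*\sum_{k\ne i}P[X_k<t,\ N(t)=n]\ =\ 2h_*n\,\nu(t).
\end{align*}
Each left side integrates to at most $1$, and $n\ge n+1-\ell\ge M/4$. Hence $\int\nu\le4/(h_*M)$, which proves \eqref{eq:influence}.

Applying \eqref{eq:path} along $\theta v$ and using \eqref{eq:cantelli}, we get $F(v)\le(4R/M)\sum_iv_i\le Rs^2/\tau$. Therefore $F(u)\le\tau+Rs^2/\tau=4\sqrt{R/3}\,s$.

\subsection{Proof for (c)}
Decreasing $R$ if necessary, we may assume $R\le\sqrt M$. If $R<288$, take $n+1$ ones and $n$ zeros, with identical noise tending to zero. The ratio of the gap to $s(u)$ tends to $\sqrt{n/(n+1)}\ge1/\sqrt2$, which suffices.

Suppose $R\ge288$, and let $k=\lceil M/R\rceil\le2M/R$. Set $(u_i,b_i)=(1,1)$ for $i\le k$, and $(u_i,b_i)=(0,R)$ otherwise. Put $y=R/(6\sqrt M)\le1/6$. We use that $P[|Z_1|\le z]\le z$ for all $z\ge0$, and that $P[|Z_1|\le y]\ge y/2$.

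Fix $i\le k$. The expected number of $j\ne i$ with $b_j|Z_j|\le y$ is at most $ky+My/R\le\sqrt M/2$. By Markov's inequality and independence, $P[\mathrm{rank}(i)\le\sqrt M+1]\ge y/4$. Proposition \ref{prop:weights}(c) now gives
\[
w_i(b)\ge\frac{y}{12\sqrt M}=\frac R{72M}.
\]
Thus $\langle w(b),u\rangle-\bar u\ge\frac1{72}-\frac2R\ge\frac1{144}$, while $s(u)\le\sqrt{2/R}$. Applying Theorem \ref{thm:tight}(a) to $\lambda b$ with $\lambda$ large finishes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:floor}}
\paragraph{Proof for (a).} Apply \eqref{eq:gap} in each coordinate, square, and sum. By A4,
\[
\|V(x)-\nabla f(x)\|^2\le(\Gamma_M^2-1)G^2.
\]
Theorem \ref{thm:ratio} gives the two alternative constants in the same way. By A2, A3 and $L\delta\le1$,
\begin{align*}
\E[f(x_{t+1})\mid x_t]&\le f(x_t)-\delta\langle\nabla f(x_t),V(x_t)\rangle+\frac\delta2\|V(x_t)\|^2+\frac{L\delta^2\sigma^2}2\\
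&=f(x_t)-\frac\delta2\|\nabla f(x_t)\|^2+\frac\delta2\|V(x_t)-\nabla f(x_t)\|^2+\frac{L\delta^2\sigma^2}2 .
\end{align*}
Taking expectations, summing over $t$, and dividing by $\delta T/2$ gives \eqref{eq:floor}.

\paragraph{Proof for (b).} Let $u$ be the positive multiple of $(q_i-1/M)_i$ with $s(u)=G$, and let $f_i(x)=x^2/2+u_ix$. Then $f'(x)=x$, and the upper endpoint in \eqref{eq:range} is $\sqrt{\Gamma_M^2-1}\,G$. By Theorem \ref{thm:tight}(c), there is $b$ such that $F=\E[\med(u+b\circ Z)]$ satisfies $F^2\ge(\Gamma_M^2-1)G^2-\epsilon$. With this noise, $V(x)=x+F$. Hence $\E[x_{t+1}]=(1-\delta)\E[x_t]-\delta F$, so $\E[x_t]\to-F$. Jensen's inequality completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}
We use the theorem of \citet{rs} in the following form. Suppose $U_t,\zeta_t\ge0$ are adapted, and
\[
\E[U_{t+1}\mid\mathcal F_t]\le(1+\epsilon_t)U_t+\epsilon_t-\zeta_t
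\]
for summable constants $\epsilon_t\ge0$. Then, almost surely, $U_t$ has a finite limit and $\sum_t\zeta_t<\infty$.

Take $x^*=0$, and write $\Gamma=\Gamma_M$, $\kappa=L/\mu$ and $\rho=(\kappa-1)/(\kappa+1)$. Then $\rho\Gamma-1$ has the same sign as $\kappa-\kappa_M$. We also use the bound $\|\med(\{g_{t,i}\})\|^2\le\sum_i\|g_{t,i}\|^2$.

\subsection{Proof for (a)}
Strong convexity and smoothness give $\langle\nabla f_i(x)-\mu x,\,Lx-\nabla f_i(x)\rangle\ge0$ \citep[Theorem 2.1.12]{nesterov}. With $c=(L+\mu)/2$, this reads $\|\nabla f_i(x)-cx\|\le c\rho\|x\|$. By \eqref{eq:range} and the Cauchy--Schwarz inequality,
\[
(V(x)_j-cx_j)^2\le\|q\|^2\sum_i(\nabla f_i(x)_j-cx_j)^2 .
\]
Summing over $j$ gives $\|V(x)-cx\|\le c\rho\Gamma\|x\|$. Together with A5, this implies, for some constant $C$,
\[
\E[\|x_{t+1}\|^2\mid\mathcal F_t]\le(1+C\delta_t^2)\|x_t\|^2+C\delta_t^2-2c(1-\rho\Gamma)\delta_t\|x_t\|^2 .
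\]
If $\rho\Gamma<1$, then almost surely $\|x_t\|^2$ converges and $\sum_t\delta_t\|x_t\|^2<\infty$. The limit must therefore be $0$.

In the two special cases, \eqref{eq:half} lets us replace $\Gamma$ by $\sqrt{M/(n+1)}<\sqrt2$. The condition $\kappa\le3+2\sqrt2$ is equivalent to $\rho\le1/\sqrt2$, so the same argument applies.

\subsection{Proof for (b)}
We first build losses for which the limiting weighted update has an unstable direction. We then realize the weights by sampling noise, and show that the iterates follow that direction.

\paragraph{Step 1: the losses.} Read worker indices $i$ and coordinate indices $j$ modulo $M$. Let $k(i,j)\in[M]$ be congruent to $j-i$. Define
\[
e=\frac{(1,\dots,1)^\top}{\sqrt M},\qquad W_i=\diag\big((q_{k(i,j)})_j\big),\qquad v_i=\frac{\sqrt M}{\|q\|}W_ie .
\]
Then $\sum_iW_i=I$, $\sum_iW_i^2=\|q\|^2I$, $\|v_i\|=1$, and $\langle e,v_i\rangle=1/\Gamma<1$. Let
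\[
H_i=I-2\frac{(e-v_i)(e-v_i)^\top}{\|e-v_i\|^2}
\]
be the reflection that exchanges $e$ and $v_i$. Set $A_i=I-\rho H_i$ and $f_i(x)=\frac12x^\top A_ix$. The eigenvalues of $A_i$ are $1\pm\rho$, so the condition number is $\kappa$.

Let $K=\sum_iW_iH_i$. From $H_ie=v_i$ and $H_iv_i=e$, we get $Ke=K^\top e=\Gamma e$. For a unit vector $y$,
\[
\langle y,Ky\rangle=\sum_i\langle W_iy,H_iy\rangle\le\Big(\sum_i\|W_iy\|^2\Big)^{1/2}\Big(\sum_i\|H_iy\|^2\Big)^{1/2}=\Gamma .
\]
Equality forces $H_iy=(\sqrt M/\|q\|)W_iy$ for all $i$. Since $H_iy=y-c_i(e-v_i)$ for a scalar $c_i$, this condition reads
\[
\big(1-\sqrt M(v_i)_j\big)\big(y_j-c_i/\sqrt M\big)=0\quad\text{for all }i,j .
\]
For $j=i+1$ and $j=i+2$ we have $\sqrt M(v_i)_j=\sqrt Mq_1/\|q\|>1$, because $q_1=q_2$. Hence $y_{i+1}=y_{i+2}$ for every $i$, and $y=\pm e$.

Put $J=\sum_iW_iA_i=I-\rho K$ and $\gamma=\rho\Gamma-1>0$. By compactness, there is $\gamma'<\gamma$ such that
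\begin{align}\label{eq:J}
Je=J^\top e=-\gamma e,\qquad-\langle y,Jy\rangle\le\gamma'\|y\|^2\quad\text{for }y\perp e .
\end{align}

\paragraph{Step 2: the noise.} For $\beta>1$, let $D_i=\diag((\beta^{k(i,j)})_j)$. At every iteration, each worker draws its own symmetric matrix $\Xi$, with independent standard Gaussian entries on and above the diagonal. Worker $i$ returns the gradient of
\[
\tfrac12x^\top(A_i+D_i\Xi D_i)x .
\]
Its noise in coordinate $j$ is centered Gaussian with standard deviation $b_{ij}(x)=\beta^{k(i,j)}\|D_ix\|$. So A1 and A5 hold. Moreover, $V$ is positively homogeneous of degree one, and
\begin{align}\label{eq:second}
\E[\|\med(\{g_{t,i}\})\|^2\mid x_t]\le C_0\|x_t\|^2
\end{align}
for a constant $C_0$ depending on $\beta$.

Consider unit vectors $x$ with $\|x-e\|\le1/(2\sqrt M)$. Their entries lie within a factor $[\frac12,\frac32]$ of those of $e$, so $\|D_ix\|/\|D_ie\|\in[\frac12,\frac32]$. The number $\|D_ie\|\ge1$ does not depend on $i$. Thus, in coordinate $j$, all noise levels are at least $\beta/2$, and they grow by a factor of at least $\beta/3$ each time $k(i,j)$ increases by one. As $\beta\to\infty$, worker $i$ therefore has rank $k(i,j)$ with probability tending to $1$, and its weight tends to $q_{k(i,j)}$. By Theorem \ref{thm:tight}(a), $V(x)\to Jx$ uniformly over these vectors.

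\paragraph{Step 3: the drift near $e$.} Let $\alpha(x)=\langle e,x\rangle/\|x\|$, with $\alpha(0)=0$. Choose $0<\alpha_0<\alpha_1<1$ such that every unit vector with $\alpha(x)\ge\alpha_0$ satisfies $\|x-e\|\le1/(2\sqrt M)$ and $-\langle x,Jx\rangle\ge\gamma/2$. Write such a vector as $x=\alpha e+y$ with $y\perp e$. Then $\nabla\alpha(x)=e-\alpha x$, and \eqref{eq:J} gives
\[
-\langle\nabla\alpha(x),Jx\rangle=\gamma\alpha-\alpha\big(\gamma\alpha^2-\langle y,Jy\rangle\big)\ge\alpha(1-\alpha^2)(\gamma-\gamma').
\]
The right side is bounded away from $0$ for $\alpha\in[\alpha_0,\alpha_1]$. By Step 2 and homogeneity, we can fix $\beta$ so large that
\begin{align}
-\langle\nabla\alpha(x),V(x)\rangle&\ge0&&\text{if }\alpha_0\le\alpha(x)\le\alpha_1,\label{eq:angle}\\
-\langle x,V(x)\rangle&\ge\tfrac\gamma4\|x\|^2&&\text{if }\alpha(x)\ge\alpha_0.\label{eq:radial}
\end{align}

\paragraph{Step 4: divergence.} Suppose $\Psi:\R^M\to[0,1]$ is twice continuously differentiable away from $0$, with $\|\nabla\Psi(x)\|\le C_1/\|x\|$ and $\|\nabla^2\Psi(x)\|\le C_1/\|x\|^2$. Then, for $x\ne0$ and all $z$,
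\[
\Psi(x+z)\le\Psi(x)+\langle\nabla\Psi(x),z\rangle+(4+2C_1)\|z\|^2/\|x\|^2 .
\]
This follows from Taylor's theorem if $\|z\|\le\|x\|/2$, and from the bounds on $\Psi$ and $\nabla\Psi$ otherwise. With $C_2=(4+2C_1)C_0$, inequality \eqref{eq:second} yields
\begin{align}\label{eq:lyap}
\E[\Psi(x_{t+1})\mid\mathcal F_t]\le\Psi(x_t)-\delta_t\langle\nabla\Psi(x_t),V(x_t)\rangle+C_2\delta_t^2\qquad\text{when }x_t\ne0 .
\end{align}
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\alpha_0]$ and to $0$ on $[\alpha_1,\infty)$. We apply \eqref{eq:lyap} to
\[
\Psi_0(x)=\chi(\alpha(x))\qquad\text{and}\qquad\Psi_\epsilon(x)=\frac{\epsilon^2}{\epsilon^2+\|x\|^2},\quad\epsilon>0 .
\]
The derivative bounds are invariant under rescaling of $x$, so one constant $C_1$ works for all these functions.

Start at $x_1=e$. Let $\tau$ be the first time that $\alpha(x_t)\le\alpha_0$, and put $\Sigma=\sum_t\delta_t^2$. For $t<\tau$, the drift term in \eqref{eq:lyap} for $\Psi_0$ is nonpositive, by \eqref{eq:angle} and $\chi'\le0$. Since $\Psi_0(e)=0$, we get $\E[\Psi_0(x_{t\wedge\tau})]\le C_2\Sigma$. As $\Psi_0(x_\tau)=1$, it follows that
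\[
P[\tau<\infty]\le C_2\Sigma .
\]

For $t<\tau$, inequality \eqref{eq:radial} gives $-\langle\nabla\Psi_\epsilon,V\rangle\le-\frac\gamma2\Psi_\epsilon(1-\Psi_\epsilon)$ at $x_t$. Apply the Robbins--Siegmund theorem to $\Psi_\epsilon(x_{t\wedge\tau})$. Almost surely on $\{\tau=\infty\}$, the sequence $\Psi_\epsilon(x_t)$ converges and
\[
\sum_t\delta_t\Psi_\epsilon(x_t)(1-\Psi_\epsilon(x_t))<\infty.
\]
The limit is therefore $0$ or $1$. That is, either $\|x_t\|\to\infty$ or $x_t\to0$. By Fatou's lemma and \eqref{eq:lyap},
\[
P[\tau=\infty,\ x_t\to0]\le\liminf_t\E[\Psi_\epsilon(x_{t\wedge\tau})]\le\epsilon^2+C_2\Sigma .
\]
Letting $\epsilon\to0$, we conclude that $P[\|x_t\|\to\infty]\ge1-2C_2\Sigma$. \hfill$\square$

\end{document}
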